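# How Precisely Can Contrastive Classifier Guidance Enforce Inter-Feature Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) often obey a rule between image features only approximately. Han et al. (2025) proposed to repair this by guiding the sampler with a classifier trained on conforming and violating classes, and they traced their modest gains to the difficulty of training that classifier. We ask how far the repair can go once this difficulty is removed. We study continuous-time DDPM sampling as the guidance budget $\Gamma$, the scale integrated over log signal-to-noise ratio, grows. We assume that the base score stays bounded near the data in the coordinates that the classifier reads.

First, accurate classifiers guide slowly. Suppose that a classifier misses conforming data at rate $e^{-a/t}$ at noise variance $t$, and that its logit has a subexponential Lipschitz constant. Then no schedule, even an adaptive one, brings the rule error below order $\sqrt{a/\log\Gamma}$. Our constant is attained for one affine rule, where a nearly uninformative classifier reaches $\Gamma^{-1/2+o(1)}$.

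Second, we optimize the contrastive data. For $k$ affine rules, Gaussian base error, and the Bayes classifier with $m>k$ shifted negative classes and equal priors, the least error over all shifts and schedules is $\Gamma^{-(m-k)}$ up to logarithmic factors. With $m\le k$ negative classes, the error stays above a constant at every budget.

## 1 Introduction

DMs (Ho et al., 2020; Song et al., 2021) produce convincing images, but quantities that should determine one another can disagree in their samples. Han et al. (2025) documented this for inter-feature rules, such as the relation between the height of the sun and the length of a shadow. Their models learned qualitative rules and missed exact ones. They also proved a constant error bound for a two-layer network that processes each patch separately.

We examine the remedy that they proposed. They construct three equally large classes, one obeying the exact rule and two violating it slightly. A classifier trained on these classes then guides the sampler (Dhariwal & Nichol, 2021). The improvement was small, and their classifiers were at most about 80% accurate. This suggests three ways forward: train a better classifier, guide more strongly, or choose better negative classes.

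The closest analyses of guidance do not say which of these can succeed. They start from the score of the labelled data, which already pulls samples onto the data. Here the generator is imprecise, and the classifier must supply the missing precision. A classifier that has become sure of its label supplies almost no gradient, while the sampler continues to add noise. We quantify the resulting error. Our **key contributions** are as follows.

*Negatively*, we prove a lower bound for all guidance schedules, smooth rules and sufficiently regular classifiers, when the base score is bounded near the data (Theorem 4.2). The bound decays only as $1/\sqrt{\log\Gamma}$, and it increases with the classifier's error exponent.

*Quantitatively*, we show that its constant is exact for one affine rule with three symmetric classes and Gaussian base error (Theorem 4.3). In that model, freezing the classifier at a fixed noise level changes the rate from logarithmic to polynomial (Proposition 5.1).

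*Constructively*, we find the optimal exponent $m-k$ for Bayes guidance with $m$ shifted negative classes, $k$ affine rules and Gaussian base error (Theorem 5.2). After the first $k+1$ negatives, one more class improves all $k$ rules at once by a factor of about $\Gamma$.

## 2 Related Work

We group the closest studies by the question they address.

**Rule Learning.** Han et al. (2025) introduced the setting and the contrastive remedy. Wang et al. (2026) study when rules are acquired during training. The theorems of Han et al. concern the *unguided* score network. Ours concern the samples produced after guidance is added.

**Strong Guidance.** Wu et al. (2024) analyze confidence and entropy for Gaussian mixtures, and give a discretized example with three aligned components. Bradley & Nakkiran (2024) solve a Gaussian example in which scale $w$ gives variance of order $1/w$ for DDPM and $2^{-w}$ for DDIM. Cao et al. (2026) study whether guided samples remain near the target support.

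The closest result is due to Chidambaram et al. (2024). For two classes on disjoint intervals and exact scores, they show that the guided ODE ends, with high probability, within $O(1/\sqrt{\log w})$ of an endpoint of the target interval. The logarithmic scale therefore already appears in their upper bound. We prove a *lower bound with an exact constant*, for an imprecise generator and uniformly over schedules. We know of no earlier result that optimizes the rate over the negative classes.

**Classifier Quality.** Sahu et al. (2026) show that, under regularity conditions, cross-entropy control brings learned guidance close to ideal guidance. Our bounds limit *ideal guidance itself*. Vanishing classifier gradients were observed by Zheng et al. (2022), and Pavasovic et al. (2025) show that guidance stops acting after class commitment in high-dimensional mixtures. Softening the classifier (Ma et al., 2024) and restricting guidance to an interval (Kynkäänniemi et al., 2024) are existing techniques, and our upper bounds use versions of both.

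## 3 Guided Sampling with Contrastive Classes

### 3.1 Sampler and Evaluation

We write noisy data as $x_t=x_0+\sqrt t\,Z$, where $Z$ is standard Gaussian. The form $\alpha x_0+\beta Z$ reduces to this one after division by $\alpha$.

Let $\mathbb R^n$ consist of the orthonormal coordinates that the classifier reads. Conforming data have a law $P^+$ with compact support $S\subset\mathbb R^n$, and violating data have a compactly supported law $P^-$. Their noisy densities are $p_t^\pm$. The classifier gives probability $f_t(y)$ to the conforming class. Guided DDPM runs from $t=T$ down to $t=0$:

$$
Y_t=Y_T+\int_t^T\big(b_s+w_s\nabla\log f_s(Y_s)\big)\,ds+W_t. \tag{1}
$$

Here $W_{T-s}$ is a standard Brownian motion in $s$, independent of $Y_T$. The process $b_t$ is the base model's score in these coordinates. It may depend on the rest of the image. We consider solutions that are continuous on $[0,T]$ and adapted in the direction of sampling.

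**Definition 3.1 (Schedule and budget).** A *schedule* is a bounded, progressively measurable process $w_t\ge0$ that vanishes below some positive noise level, which may be arbitrarily small. It has *budget* $\Gamma$ if $\int_0^T w_t\,dt/t\le\Gamma$ almost surely.

For a constant scale, the integral is that scale times the range of log signal-to-noise ratios on which guidance acts. A schedule may also react to the sample.

**Definition 3.2 (Rule tolerance).** The *rule tolerance* of a sampler is

$$
\mathrm{Tol}=\inf\{\delta:\ \Pr(\operatorname{dist}(Y_0,S)\le\delta)\ge0.9\}.
$$

### 3.2 A Multi-Patch Model with Shifted Negatives

Our exact rates use a Gaussian version of the data of Han et al. Take $k$ pairs of patches $(\zeta_i\mathbf u,(1-\zeta_i)\mathbf v)$, where $\mathbf u,\mathbf v$ are unit vectors and the $\zeta_i$ are independent Gaussians of unit variance. Rule $i$ requires that the residual

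$$
y_i=\big(\langle x^{(2i-1)},\mathbf u\rangle+\langle x^{(2i)},\mathbf v\rangle-1\big)/\sqrt2
$$

vanish. Among all networks that process patches separately, the score matching loss is minimized by the marginal score of each patch. In the residual coordinates, this score is $-y/(1+t)$.

We form a negative class by translating the data in the residual coordinates. The other coordinates then carry no information about the label. This gives the following model.

**Definition 3.3 (Shift model).** Let $n=k$, $T\ge2$, $P^+=\delta_0$, $b_t=-Y_t/(1+t)$ and $Y_T\sim\mathcal N(0,(1+T)I_k)$. There are $m$ negative classes, located at nonzero *offsets* $z_1,\dots,z_m\in\mathbb R^k$. All $m+1$ classes have equal prior probability.

Set $z_0=0$ and $G_z(y)=\langle y,z\rangle-|z|^2/2$. The Bayes posterior and its mean are

$$
\pi_{j,t}(y)=\frac{e^{G_{z_j}(y)/t}}{\sum_{i=0}^m e^{G_{z_i}(y)/t}},\qquad \mu_t(y)=\sum_{j=0}^m\pi_{j,t}(y)\,z_j .
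$$

The Bayes classifier is $f_t^*=\pi_{0,t}$, and $\nabla\log f_t^*=-\mu_t/t$. Let $U$ solve (1) without guidance, with the same initial value and noise. Then $U_0\sim\mathcal N(0,I_k)$. Under Bayes guidance, variation of constants gives

$$
Y_t=U_t-(1+t)\int_t^T\frac{w_s\,\mu_s(Y_s)}{s(1+s)}\,ds. \tag{2}
$$

The *three-class model* is the case $k=1$ with offsets $\pm\Delta$.

## 4 The Limit of Accurate Classifiers

This section shows that reducing the classifier's loss cannot remove the rule error. We first work in the general setting of Section 3.1.

**Definition 4.1 (Error exponent).** Write $f_t=1/(1+e^{-\phi_t})$ with $\phi_t\in C^1$, and let $\varepsilon_t=\mathbb E_{p_t^+}[1-f_t]$. The classifier *attains exponent* $a>0$ if, as $t\to0$,

$$
\varepsilon_t\le e^{-(a-o(1))/t}\qquad\text{and}\qquad \sup_y|\nabla\phi_t(y)|\le e^{o(1/t)}.
$$

The miss rate $\varepsilon_t$ is at most the cross-entropy on conforming data. The second condition holds for every smooth softmax network whose logits have Lipschitz constants polynomial in $1/t$. Below, $\chi_k$ denotes the norm of a standard Gaussian vector in $\mathbb R^k$.

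**Theorem 4.2.** *Let $K\subseteq S$ be compact. Suppose that a $C^1$ rule $g:\mathbb R^n\to\mathbb R^k$ vanishes on $K$ and has a Jacobian of rank $k$ there. Suppose that $|b_t|$ is at most a constant $B$ whenever $Y_t$ lies in a fixed neighborhood of $K$. Fix a classifier of one of two kinds:*

1. *It attains exponent $a$. Set $\Lambda=a$.*
2. *It is the Bayes classifier for fixed positive priors, and $\Delta=\operatorname{dist}(K,\operatorname{supp}P^-)>0$. Set $\Lambda=\Delta^2/2$.*

*Then, for every $x>0$,*

$$
\limsup_{\Gamma\to\infty}\ \sup_{w}\ \Pr\Big(\operatorname{dist}(Y_0,K)\le x\sqrt{\Lambda/\log\Gamma}\Big)\le\Pr(\chi_k\le x).
$$

*The supremum covers all schedules with budget $\Gamma$, and also all schedules with $w_t\le\Gamma$ throughout.*

Let $q_k$ be the $0.9$-quantile of $\chi_k$. When $K=S$, the theorem gives

$$
\mathrm{Tol}\ge(q_k-o(1))\sqrt{\Lambda/\log\Gamma}.
$$

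To halve this bound, the budget must be raised to the fourth power.

The assumption on $b_t$ says that the base model does not enforce the rule by itself. It holds in the shift model. It also holds for the score of any compactly supported law blurred by a Gaussian of fixed positive variance. The next theorem shows that neither value of $\Lambda$ can be increased in general.

**Theorem 4.3.** *In the three-class model with fixed $\Delta$, the following limits are attained as $\Gamma\to\infty$ by schedules with budget $\Gamma$ that are constant on one interval and zero elsewhere.*

1. *With the Bayes classifier, $\sqrt{\log\Gamma}\,Y_0\Rightarrow\mathcal N(0,\Delta^2/2)$.*
2. *For each $a\in(0,\Delta^2/8]$, some classifier attaining exponent $a$ gives $\sqrt{\log\Gamma}\,Y_0\Rightarrow\mathcal N(0,a)$.*

*For $a=\Delta^2/8$ and any $\epsilon>0$, the latter classifier can be chosen so that its binary cross-entropy is at most $1+\epsilon$ times the Bayes value at every $t\le T$.*

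In this model, then, the best tolerance available to classifiers attaining exponent $a\le\Delta^2/8$ is proportional to $\sqrt a$. Requiring a more accurate classifier makes the best samples less precise. Moreover, an arbitrarily small relative increase in loss halves the asymptotic tolerance of the Bayes classifier.

Han et al. regard filtering by a noise-free classifier as a ceiling for guidance. Here the noise-free Bayes filter keeps the samples with $|y|<\Delta/2$, so its tolerance is a positive constant. Guidance eventually does better, although only at the logarithmic rate above.

## 5 Mitigation by Changing the Classifier or the Negatives

Theorem 4.2 fixes an accurate classifier and lets the budget grow. We can avoid its conclusion by giving up confidence, or by adapting the negative classes to the budget.

### 5.1 Freezing the Classifier

**Proposition 5.1.** *In the three-class model, fix $\Delta$ and any $\bar t>0$, and guide with $f^*_{\bar t}$ at every noise level. Some deterministic schedule with budget $\Gamma$ achieves $\mathrm{Tol}=O(\log\Gamma/\sqrt\Gamma)$.*

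For large $\bar t$, this classifier outputs nearly $(1/3,1/3,1/3)$ on all three training classes. Its cross-entropy on them is close to that of guessing. At large budgets it nevertheless outperforms every fixed classifier that attains a positive exponent.

### 5.2 Optimal Contrastive Data

We now keep the Bayes classifier and choose the offsets. Small offsets delay saturation, but an offset $z$ can move a sample by at most $\Gamma|z|$. The next theorem resolves this conflict. Let $\mathrm{Tol}^*_{k,m}(\Gamma)$ be the infimum of the tolerance in the shift model, over all $m$ offsets and all schedules with budget $\Gamma$, under Bayes guidance.

**Theorem 5.2.** *If $m\le k$, then $\mathrm{Tol}^*_{k,m}(\Gamma)\ge1/2$ for every $\Gamma$. If $m>k$, there are constants $C$ and $\Gamma_0$, depending only on $k$ and $m$, such that for $\Gamma\ge\Gamma_0$,*

$$
\big(12\,\Gamma\sqrt{\log\Gamma}\big)^{-(m-k)}\ \le\ \mathrm{Tol}^*_{k,m}(\Gamma)\ \le\ C\,\Gamma^{-(m-k)}.
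$$

*The upper bound is attained by a deterministic schedule supported on two intervals.*

With one rule and three classes, as in Han et al., the best rate in this model is therefore $\Gamma^{-1+o(1)}$, however the two negatives are placed.

Surrounding the rule at a new scale takes $k+1$ negatives, so one might expect an exponent near $m/(k+1)$. The optimal design does better because it is asymmetric. Let $\mathbf e_i$ be the coordinate vectors, let $\mathbf 1$ be their sum, and take $\kappa$ of order $1/\Gamma$. The offsets are

$$
-\mathbf 1,\qquad \kappa\mathbf e_1,\dots,\kappa\mathbf e_k,\qquad \kappa^2\mathbf 1,\dots,\kappa^{m-k}\mathbf 1, \tag{3}
$$

where the last group is empty if $m=k+1$. The first offset pushes the samples away from the rule, so that all residuals become positive. The next $k$ offsets make the residuals equal. Only one error coordinate then remains, and each further offset reduces it by a factor $\kappa$. Removing uncertainty by pushing against fixed walls is also the idea behind sensorless manipulation (Erdmann & Mason, 1988).

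### 5.3 Discussion of the Limitations

Our lower bounds concern the continuous-time stochastic sampler, and the noise is essential. For DDIM in the three-class model, scale $\Gamma$ on $[T/2,T]$ contracts bounded sets by $e^{-\Omega(\Gamma)}$. This follows from inequality (6) in the appendix and agrees with the gap found by Bradley & Nakkiran (2024).

Theorem 4.2 is asymptotic in a fixed dimension. It needs a bounded base score in every coordinate that the classifier reads, and we prove its sharpness only for $k=1$. Theorem 5.2 leaves a gap of order $(\log\Gamma)^{(m-k)/2}$, and its construction needs polynomially small offsets and noise levels.

Finally, the classifiers trained by Han et al. were far from perfect. Our results describe what improving them could achieve in our models, and do not predict the reported measurements.

## 6 Conclusion

When a generator does not enforce a rule by itself, an accurate contrastive classifier reduces the DDPM error at most logarithmically in the guidance budget, under the assumptions of Theorem 4.2. In the shift model, polynomial rates become possible with a less confident classifier or with negatives adapted to the budget. For Bayes guidance, the best exponent is the number of negative classes minus the number of rules. It remains open whether this exponent persists for curved rules.

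## Appendix A: Proofs

### A.1 Proof of Theorem 4.2

The first lemma shows that a drift which is weak near the target cannot cancel the final noise, however strong it is elsewhere.

**Lemma A.1.** *Let $v_t$ be the total drift in (1), and let $\tau\le T$ and $\rho>0$. Suppose that, almost surely,*

$$
\int_0^\tau|v_t|\,\mathbb 1\{\operatorname{dist}(Y_t,K)\le\rho\}\,dt\le\eta .
$$

*If $\delta+\eta\le\rho/2$, then*

$$
\Pr(\operatorname{dist}(Y_0,K)\le\delta)\le\sup_y\Pr\big(\operatorname{dist}(y+\sqrt\tau Z,K)\le\delta+\eta\big)+\frac{4n\tau}{\rho^2}.
$$

*Proof.* The process $W_t-W_0$ has the law of a Brownian motion in $t$. By Doob's inequality, $\sup_{t\le\tau}|W_t-W_0|<\rho/2$ except with probability at most $4n\tau/\rho^2$. Assume this bound, and assume $\operatorname{dist}(Y_0,K)\le\delta$.

Suppose that $\operatorname{dist}(Y_t,K)=\rho$ for some $t\le\tau$, and take the smallest such $t$. The path on $[0,t]$ stays within distance $\rho$ of $K$, so $|Y_t-Y_0|<\eta+\rho/2$. This gives $\operatorname{dist}(Y_t,K)<\rho$, a contradiction.

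The path therefore stays within distance $\rho$ of $K$ on $[0,\tau]$. Hence $Y_0$ is within $\eta$ of $Y_\tau+W_0-W_\tau$. The increment $W_0-W_\tau$ is $\mathcal N(0,\tau I)$ and independent of $Y_\tau$, which proves the bound. ∎

**Lemma A.2.** *For $K$ as in Theorem 4.2 and $x>0$,*

$$
\limsup_{\tau\to0}\ \sup_y\ \Pr\big(\operatorname{dist}(y+\sqrt\tau Z,K)\le x\sqrt\tau\big)\le\Pr(\chi_k\le x).
$$

*Proof.* Fix $N$ and restrict to $|Z|\le N$. Only the set $K_y$ of points of $K$ within $(N+x)\sqrt\tau$ of $y$ matters. If it is nonempty, fix $c\in K_y$, and let $\Pi$ be the projection onto the row space of $Dg(c)$.

For $c'\in K_y$ we have $g(c')=g(c)$. Uniform continuity of $Dg$ near $K$, together with a uniform lower bound on its $k$-th singular value on $K$, gives $|\Pi(c'-c)|=o(\sqrt\tau)$ uniformly. The event therefore implies

$$
|\Pi Z+\Pi(y-c)/\sqrt\tau|\le x+o(1).
$$

A ball of given radius has the largest standard Gaussian measure when it is centered (Anderson, 1955). The probability is thus at most $\Pr(\chi_k\le x+o(1))+\Pr(|Z|>N)$. Let $\tau\to0$ and then $N\to\infty$. ∎

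*Proof of Theorem 4.2.* We claim that for each $\lambda\in(0,\Lambda)$ and all sufficiently small $\rho>0$,

$$
t\,|\nabla\log f_t(y)|\le e^{-\lambda/t}\quad\text{when }\operatorname{dist}(y,K)\le\rho\text{ and }t\text{ is small enough.} \tag{4}
$$

By compactness, all balls of radius $\rho$ centered in $K$ have $P^+$-mass at least some $c_\rho>0$. Therefore

$$
p_t^+(y')\ge c_\rho(2\pi t)^{-n/2}e^{-9\rho^2/(2t)}\quad\text{when }\operatorname{dist}(y',K)\le2\rho. \tag{5}
$$

In case 1, let $L_t=1+\sup|\nabla\phi_t|$. The function $\log(1-f_t)$ is $L_t$-Lipschitz. On the ball around $y$ of radius $\min(\rho,1/L_t)$, we thus have $1-f_t\ge(1-f_t(y))/e$. This ball has volume $e^{-o(1/t)}$. Integrating over it and using (5) gives

$$
1-f_t(y)\le\varepsilon_t\,e^{(9\rho^2/2+o(1))/t}
$$

uniformly in $y$. Since $|\nabla\log f_t|\le L_t(1-f_t)$, the claim follows.

In case 2, $f_t=1/(1+h_t)$, where $h_t$ is a constant multiple of $p_t^-/p_t^+$. The vector $t\nabla\log h_t$ is the difference of the two posterior means, so it is bounded. For $\rho<\Delta$, (5) gives

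$$
t|\nabla\log f_t(y)|\le C\,h_t(y)\le C_\rho\,e^{-((\Delta-\rho)^2-9\rho^2)/(2t)},
$$

and the claim follows again.

Take $\rho$ small enough that the bound on $b_t$ also applies. Fix $0<\lambda'<\lambda$ and put $\tau=\lambda'/\log\Gamma$. Under budget $\Gamma$, (4) bounds the guidance contribution to the integral in Lemma A.1 by $\Gamma e^{-\lambda/\tau}$. The same bound holds if $w_t\le\Gamma$, because $e^{-\lambda/t}/t$ increases on $(0,\lambda)$. We may therefore take

$$
\eta=B\tau+\Gamma^{1-\lambda/\lambda'}=o(\sqrt\tau).
$$

Lemmas A.1 and A.2 bound the limit superior in the theorem by $\Pr(\chi_k\le x\sqrt{\Lambda/\lambda'})$. Let $\lambda',\lambda\uparrow\Lambda$. ∎

### A.2 Proofs of Theorem 4.3 and Proposition 5.1

**Lemma A.3.** *Let $n=1$. Suppose that, along a given path, the drift on $[t_1,t_2]$ is $-A_tY_t$, where $A_t$ is bounded and $A_t\ge A\ge0$. Then*

$$
|Y_{t_1}|\le e^{-A(t_2-t_1)}|Y_{t_2}|+\sup_{t_1\le t\le t_2}|W_t-W_{t_1}|.
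$$

*Proof.* Put $\theta_t=\exp(-\int_{t_1}^tA_s\,ds)$. Differentiating $\theta_t(Y_t-W_t+W_{t_1})$ and integrating gives

$$
Y_{t_1}=\theta_{t_2}(Y_{t_2}+W_{t_1}-W_{t_2})+\int_{t_1}^{t_2}A_t\theta_t\,(W_{t_1}-W_t)\,dt .
$$

The bound follows from $\theta_{t_2}+\int_{t_1}^{t_2}A_t\theta_t\,dt=1$. ∎

*Proof of Theorem 4.3.* **The classifiers.** The Bayes classifier is $1/(1+h_t^*)$, where

$$
h_t^*(y)=2e^{-\Delta^2/(2t)}\cosh(\Delta y/t).
$$

For part 2, fix $\gamma>0$ and take $f_t=1/(1+h_t)$ with

$$
h_t(y)=h_t^*(y)+\gamma\sqrt t\,e^{-a/t}\cosh y.
$$

Its logit has Lipschitz constant at most $\max(1,\Delta/t)$. For $y\sim\mathcal N(0,t)$, we have $\mathbb E\sqrt{h_t^*}\le2e^{-\Delta^2/(8t)}$ and $\mathbb E\cosh y=e^{t/2}$. Hence

$$
\varepsilon_t\le\mathbb E\min(1,h_t)\le2e^{-\Delta^2/(8t)}+\gamma\sqrt t\,e^{t/2-a/t},
$$

so the classifier attains exponent $a$.

Replacing $h_t^*$ by $h_t$ lowers the loss $\log(1+1/h)$ on negatives. It raises the expected loss $\mathbb E\log(1+h)$ on positives by at most $\gamma\sqrt t\,e^{t/2-a/t}$. The Bayes loss on positives is at least

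$$
\log2\cdot\Pr(|y|\ge\Delta/2)\ge c\sqrt t\,e^{-\Delta^2/(8t)}\qquad(t\le T),
$$

where $c>0$ depends on $\Delta$ and $T$. For $a=\Delta^2/8$, a small $\gamma$ therefore gives the factor $1+\epsilon$.

**The dynamics.** Let $h_t$ now denote either function, and let $\Lambda$ be $\Delta^2/2$ or $a$ accordingly. For $\beta>0$ we have $\tanh(\beta|y|)\ge\min(1,\beta)|y|/(1+|y|)$. Applying this to each hyperbolic cosine gives

$$
-\frac{\partial_y\log f_t(y)}{y}\ \ge\ \frac{\min(1,\Delta/t)^2}{1+|y|}\cdot\frac{h_t(0)}{1+h_t(0)}, \tag{6}
$$

with the left side extended continuously at $y=0$. In particular, the total drift has the form $-A_tY_t$ with $A_t\ge0$. Lemma A.3 gives $\sup_t|Y_t|\le M:=|Y_T|+2\sup_t|W_t|$, and $M$ does not depend on $\Gamma$.

Set $\tau=\Lambda/(\log\Gamma-\sqrt{\log\Gamma})$, and use the scale $\Gamma/\log(T/\tau)$ on $[\tau,T]$. For $t\in[\tau,\tau+\tau^2]$,

$$
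h_t(0)\ge c\sqrt\tau\,e^{-\Lambda/\tau}=c\sqrt\tau\,e^{\sqrt{\log\Gamma}}/\Gamma.
$$

By (6), the minimum of $(1+M)A_t$ on this interval grows faster than every power of $1/\tau$. Lemma A.3 on the interval yields $Y_\tau=O_P(\tau)$.

There is no guidance below $\tau$. Thus $Y_0$ equals $Y_\tau/(1+\tau)$ plus an independent $\mathcal N(0,\tau/(1+\tau))$ variable. Since $\tau\log\Gamma\to\Lambda$, both limits follow. ∎

*Proof of Proposition 5.1.* Put $\tau=(\log\Gamma)^2/\Gamma$, and use scale $\Gamma$ on $[\tau,2\tau]$. This has budget $\Gamma$. As above, $\sup_t|Y_t|\le M$. Inequality (6) at the fixed level $\bar t$ gives $A_t\ge c\Gamma/(1+M)$ on the interval. By Lemma A.3,

$$
|Y_\tau|\le Me^{-c(\log\Gamma)^2/(1+M)}+O_P(\sqrt\tau)=O_P(\sqrt\tau).
$$

The unguided final stage adds $O_P(\sqrt\tau)$. ∎

### A.3 Proof of the Lower Bounds in Theorem 5.2

Order the offsets so that $|z_1|\ge\dots\ge|z_m|$, and put $z_j=0$ for $j>m$.

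**Step 1: at least $k+1$ offsets must be large.** There is a unit vector $\nu$ with $\langle\nu,z_j\rangle\le0$ for all $j\le k$. Indeed, if these offsets are linearly dependent, take $\nu$ orthogonal to them. Otherwise, solve $\langle\nu,z_j\rangle=-1$ and normalize.

It follows that $\langle\nu,\mu_t\rangle\le|z_{k+1}|$, so (2) gives

$$
\langle\nu,Y_0\rangle\ge\langle\nu,U_0\rangle-\Gamma|z_{k+1}|.
$$

Since $\Pr(\langle\nu,U_0\rangle>1)>0.15$, we obtain $\mathrm{Tol}\ge1/2$ whenever $|z_{k+1}|\le1/(2\Gamma)$. This proves the case $m\le k$. For $m>k$, it lets us assume that $|z_{k+1}|>1/(2\Gamma)$.

**Step 2: a gap between consecutive sizes stops progress.** Define

$$
\rho_j=\min(1,|z_j|),\qquad Q=\big(4\Gamma\sqrt{8\log\Gamma}\big)^{-1}.
$$

We claim that, for $j\le m$ and $\Gamma\ge\Gamma_0(k,m)$,

$$
|z_{j+1}|\le Q\rho_j\quad\Longrightarrow\quad\mathrm{Tol}\ge2\Gamma Q\rho_j. \tag{7}
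$$

Put $\tau=\rho_j^2/(8\log\Gamma)$, so that $\Gamma Q\rho_j=\sqrt\tau/4$. If $|y|\le\rho_j/4$ and $1\le i\le j$, then $G_{z_i}(y)\le-|z_i|^2/4$. For $t\le\tau$, this implies

$$
\pi_{i,t}(y)|z_i|\le|z_i|e^{-|z_i|^2/(4\tau)}\le\rho_j\Gamma^{-2}.
$$

The last step holds because $re^{-r^2/(4\tau)}$ decreases for $r\ge\sqrt{2\tau}$. Hence $|\mu_t(y)|\le m\rho_j\Gamma^{-2}+|z_{j+1}|$.

Apply Lemma A.1 with $K=\{0\}$ and radius $\rho_j/4$. The drift integral is at most

$$
\frac{\rho_j\tau}4+\frac{m\rho_j}{\Gamma}+\frac{\sqrt\tau}4\le\frac{\sqrt\tau}2
$$

for large $\Gamma$, uniformly in $\rho_j\le1$. Take $\delta=\eta=\sqrt\tau/2$, and bound the Gaussian probability using one coordinate. For large $\Gamma$,

$$
\Pr(|Y_0|\le\sqrt\tau/2)\le\Pr(\chi_1\le1)+\frac{8k}{\log\Gamma}<0.9.
$$

This proves (7).

**Step 3: such a gap exists.** Let $j\ge k+1$ be the first index with $|z_{j+1}|\le Q\rho_j$. Since $z_{m+1}=0$, we have $j\le m$. For $k+1\le i<j$ we have $\rho_{i+1}\ge Q\rho_i$, so $\rho_j\ge Q^{m-k-1}/(2\Gamma)$. By (7), $\mathrm{Tol}\ge Q^{m-k}$. The stated bound follows because $4\sqrt8<12$. ∎

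### A.4 Proof of the Upper Bound in Theorem 5.2

Write $p=m-k$ and $t_*=\Gamma^{-4p-4}$. Use the offsets (3), with $z_1=-\mathbf 1$, and the schedule

$$
w_t=\bar w\,\mathbb 1\{1\le t\le2\}+\frac{\Gamma}{2\log2}\,\mathbb 1\{t_*\le t\le2t_*\}.
$$

Step 1 defines constants $\bar w$ and $M$ that depend only on $k$ and $m$. We then set $\kappa=2(kM+m)/\Gamma$. For large $\Gamma$, the schedule has budget $\Gamma$, and we have $\bar w\kappa\le1$ and $\kappa<1/(2k)$. In particular, all offsets other than $z_1$ have norm at most $\kappa$.

**Step 1: the first interval makes all residuals positive.** The law of $(U_t)_{t\le2}$ does not depend on $T$. Choose $H=H(k)$ so that $\sup_{t\le2}|U_t|\le H$ with probability at least $0.95$, and work on this event. For $2t_*\le t\le2$, formula (2) reads

$$
Y_t=U_t+(1+t)(J_t\mathbf 1+E_t),\qquad J_t=\bar w\int_{\max(t,1)}^2\frac{\pi_{1,s}(Y_s)}{s(1+s)}\,ds,
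$$

where $|E_t|\le\bar w\kappa\le1$.

Suppose that $J_1\le H+2$. On $[1,2]$ we then have

$$
|Y_t|\le H':=H+3\big(\sqrt k(H+2)+1\big),\qquad \pi_{1,t}(Y_t)\ge\pi_*:=\frac{e^{-2H'\sqrt k-k}}{m+1}.
$$

Thus $J_1\ge\bar w\pi_*/6$, which is a contradiction once we choose $\bar w=6(H+3)/\pi_*$. Therefore $H+2<J_1\le\bar w$, and

$$
Y_{2t_*}\in[1,M]^k,\qquad M:=H+2(\bar w+1).
$$

**Step 2: a noise-free path reaches the rule.** Let $\Psi=\max_{0\le j\le m}G_{z_j}$. Call an offset *active* at a point if it attains this maximum. Every average of active offsets is a subgradient of $\Psi$. We construct a path with $y(0)=Y_{2t_*}$ and $-\dot y\in\partial\Psi(y)$ almost everywhere. It stays in the positive orthant, where $-\mathbf 1$ is never active.

Let $\ell=\max_iy_i$ and $I=\{i:y_i=\ell\}$. While $\ell\ge\kappa$, for $i\in I$ and $j\ge2$,

$$
G_{\kappa\mathbf e_i}(y)\ge\kappa\ell/2>k\kappa^2\ell\ge G_{\kappa^j\mathbf 1}(y).
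$$

The active offsets are therefore exactly the $\kappa\mathbf e_i$ with $i\in I$. Move with velocity equal to minus their average. This lowers the largest coordinates together, at speed at least $\kappa/k$, and leaves the others fixed. All coordinates start above $\kappa$, so the path reaches $\kappa\mathbf 1$ within time $kM/\kappa$.

At a point $\ell\mathbf 1$, the active set is invariant under coordinate permutations. Its average is thus $v(\ell)\mathbf 1$ for a piecewise constant function $v$. Continue with $\dot\ell=-v(\ell)$, and stop once the zero offset is active. This happens at a positive $\ell$, because $\Psi$ vanishes near the origin.

If $\ell\ge\kappa^j$ with $2\le j\le p$, then $G_{\kappa^j\mathbf 1}(\ell\mathbf 1)\ge k\kappa^j\ell/2$. This exceeds $0$ and exceeds $G_{\kappa^i\mathbf 1}(\ell\mathbf 1)$ for all $i>j$. Every active offset then has coordinate sum at least $k\kappa^j$, so $v(\ell)\ge\kappa^j$. The descent from $\kappa^{j-1}$ to $\kappa^j$ takes time at most $1/\kappa$.

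The total time needed is at most $(kM+p-1)/\kappa\le\Gamma/2$. Hence

$$
|y(\Gamma/2)|\le\sqrt k\,\kappa^p. \tag{8}
$$

**Step 3: the second interval follows this path.** For $t\le2t_*$, let

$$
N_t=\int_t^{2t_*}b_r\,dr+W_t-W_{2t_*}.
$$

By (2), $|b_t|\le H+2\sqrt k\,\Gamma$ on this range. Together with Doob's inequality, this gives $\sup_{t\le2t_*}|N_t|\le\Gamma^{-2p-1}$ outside a further event of probability $O(\Gamma^{-2})$.

Parametrize $[t_*,2t_*]$ by $s=\frac\Gamma2\log_2(2t_*/t)\in[0,\Gamma/2]$, and set $V(s)=Y_t-N_t$. Then $V(0)=y(0)$ and $\dot V=-\mu_t(Y_t)$.

The field $\mu_t$ is the gradient of the convex function $\Psi_t=t\log\sum_je^{G_{z_j}/t}$, and $0\le\Psi_t-\Psi\le t\log(m+1)$. Put $\xi=-\dot y$. The two subgradient inequalities give

$$
\langle\mu_t(Y_t)-\xi,\,Y_t-y\rangle\ge\Psi_t(Y_t)-\Psi_t(y)+\Psi(y)-\Psi(Y_t)\ge-t\log(m+1).
$$

Both $\mu_t$ and $\xi$ have norm at most $\sqrt k$. Therefore, almost everywhere,

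$$
\frac12\frac d{ds}|V-y|^2\le2t_*\log(m+1)+2\sqrt k\,\Gamma^{-2p-1}.
$$

Integrating up to $\Gamma/2$ gives $|V(\Gamma/2)-y(\Gamma/2)|=O(\Gamma^{-p})$.

There is no guidance below $t_*$, so $Y_0=V(\Gamma/2)+N_0$. With (8), we obtain $|Y_0|\le C\Gamma^{-p}$ with probability at least $0.95-O(\Gamma^{-2})$. This exceeds $0.9$ for large $\Gamma$. ∎
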